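# Universality of synaptic noise and exact tolerance in dense associative memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with $p$-neuron couplings one flaw can affect many synapses, because synapses share neurons and groups of neurons. We consider noise that is a general function of independent variables attached to such groups, and give a two-neuron criterion under which it acts exactly as independent Gaussian noise. The equivalence covers free energies at all temperatures, ground states, the joint statistics of local fields, and any fixed number of steps of the retrieval dynamics, even from the worst initial state. For $p\ge3$ each memory is then governed by a single number, whose critical value is determined by the Parisi formula. We obtain the exact tolerance to noisy storing, to noisy learning at superlinear load, and to clipped, diluted and bounded synapses.

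## I. Introduction

An associative memory stores $K$ patterns in the couplings of $N$ binary neurons and recalls them as states of low energy. If neurons interact in groups of $p$, the load can be of order $N^{p-1}$ [2]. Agliari and De Marzo [1] observed that these synapses can be spent on robustness instead. For load $K=N^a$ and noise strength $\omega=N^b$, their signal-to-noise analysis gives the tolerance exponents $b=0$ for corrupted patterns, $b=\min\{p-2,\,p-1-a\}/4$ for noisy learning, and $b=(p-1-a)/2$ for noisy storing.

That analysis tests one state, the pattern, which is independent of the added noise. The states that a network visits adapt to the noise and may exploit its correlations. In a dense network these are strong: a learning error attached to $p/2$ neurons reappears in order $N^{p/2}$ synapses, and the rounding error of a clipped synapse is a function of the patterns. We ask when the correlations are irrelevant, and what the true tolerance is in that case.

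For $p=2$, Sompolinsky [3] argued that nonlinearity and dilution act as Gaussian noise; see also [4], and [5] for a recent use of this replacement. For general $p$, Bhattacharjee and Martin [6] treat one update, assuming Gaussian fields. Rigorous universality results cover spin glasses with independent couplings [7], spectra of kernel matrices [8], and iterative algorithms on structured matrices [9]. For the linear Hebbian rule, the dense model is compared with a spin glass in [10], and the pairwise free energy is obtained in [11]. None of these works describes the landscape of a dense network with correlated synaptic noise.

In Sec. II we introduce the noise and a measure of its *coherence*. In Sec. III we prove that *i.* incoherent noise of homogeneous variance is equivalent to Gaussian noise, in statics and dynamics; *ii.* for $p\ge3$ one constant $\lambda_c(p)$ decides retrieval for all such noises; *iii.* this applies to noisy learning and to nonlinear, history-dependent synapses. Sec. IV contains our conclusions, and the longer proofs are in the Appendices.

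The strategy of replacing disorder row by row through a uniform central limit theorem comes from [12], where the rows are independent. Here every synapse belongs to $p$ rows, and the limit theorem must be proved for multilinear forms whose arguments depend on the disorder.

## II. Noise and coherence

Fix $p\ge2$, and put $r=p-1$ and $D=N^r/r!$. A synapse is a $p$-subset $e$ of $[N]$, and $v_e=\prod_{i\in e}v_i$ for any vector $v$. Weights $A=(A_e)$ define the energy, the local fields and the dynamics

$$H(\sigma)=-\frac1{\sqrt D}\sum_eA_e\sigma_e,\qquad h_i(\sigma)=\frac1{\sqrt D}\sum_{e\ni i}A_e\sigma_{e\setminus i},\qquad \sigma_i(t+1)=\operatorname{sign}h_i(\sigma(t)).\tag1$$

Ties are broken arbitrarily. Constants $C,c>0$ do not depend on $N$, while the model may.

Attach to each nonempty $f\subseteq[N]$ an independent random element $U_f$, whose law depends only on $|f|$. We call $A$ an *array* if all the $A_e$ are the same function of $(U_f)_{f\subseteq e}$, invariant under permutations of $e$. This is the Aldous–Hoover form of exchangeable disorder [13]. The pattern entries $\xi_i^\mu$ are independent uniform signs contained in $U_{\{i\}}$. The three noises of [1] live on three levels:

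(i) corrupted patterns, on $|f|=1$;

(ii) imperfect learning, on $|f|=p/2$;

(iii) imperfect storing, on $|f|=p$.

A random variable *involves* neuron $i$ if it depends on some $U_f$ with $f\ni i$. The average over all these $U_f$ is written $\mathbb E_i$.

For $I\subseteq[N]$, $m=p-|I|\ge0$ and $\mathbf v=(v^1,\dots,v^m)$, define

$$A_I[\mathbf v]=N^{-m/2}\sum_{j_1,\dots,j_m\notin I\ \text{distinct}}A_{I\cup\{j_1,\dots,j_m\}}\,v^1_{j_1}\cdots v^m_{j_m}.$$

Vectors range over $[-1,1]^N$ unless stated otherwise. We write $A_I[v]$ if they all equal $v$, and $Ij$ for $I\cup\{j\}$. Thus $h_i(\sigma)$ is a constant multiple of $A_i[\sigma]$.

A random variable $Z$ can be viewed as an operator between two neurons, with norm

$$\|Z\|_{i,j}=\sup_{g,g'}|\mathbb E_i\mathbb E_j\,Zgg'|.$$

Here $g$ is a function of the $U_f$ with $i\in f\not\ni j$, $g'$ is a function of those with $j\in f\not\ni i$, and both have unit $L^2$ norm. The result involves neither $i$ nor $j$, and $\|Z\|_{i,j}^2\le\mathbb E_i\mathbb E_jZ^2$. The *coherence* and the *row norm* of an array are

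$$\Lambda(A)=\sqrt N\max_{2\le k\le p}\Big\|\sup_{\mathbf v}\|A_{[k]}[\mathbf v]\|_{1,2}\Big\|_{L^4},$$

$$W(A)=\sup_v\Big(\frac1N\sum_{k\ne1}A_{1k}[v]^2\Big)^{1/2}=\sup_{v,\ \|g\|_{\ell^2}\le1}A_1[g,v,\dots,v].$$

Finally we specify what is measured. A *mark* $\tau_i$ is a function of $U_{\{i\}}$, the same for all $i$, of fixed dimension and with $\mathbb E|\tau_i|^2\le C$. It may contain a target pattern and a cue. For a fixed number of states $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^n)$, an *observable* is

$$\mathcal O(\boldsymbol\sigma)=\Psi\Big(\frac1N\sum_i\psi\big(\tau_i,(\sigma_i^a)_{a\le n},(h_i(\sigma^a))_{a\le n}\big)\Big),$$

where $\Psi$ and the vector-valued $\psi$ are fixed Lipschitz functions; compare the profiles of [14]. Put

$$P(A)=\frac1N\log\sum_{\boldsymbol\sigma}e^{N\mathcal O(\boldsymbol\sigma)},\qquad P^*(A)=\max_{\boldsymbol\sigma}\mathcal O(\boldsymbol\sigma).$$

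Since $-pH=\sum_i\sigma_ih_i$, these include pressures and ground-state energies with penalties on magnetizations and overlaps. They also count states according to the statistics of their local fields.

## III. The $p$-neuron Hopfield model with correlated noise

### A. Gaussian equivalence

Throughout, $G=(G_e)$ denotes independent standard Gaussians, independent of everything else.

**Theorem 1.** *Let $B$ (the memory term) and $R$ (the noise) be arrays with $\mathbb EB_eR_e=0$, and put $\gamma^2=\mathbb ER_e^2$. Assume that, for $e=[p]$ and $A,A'\in\{B,R\}$:*

- *(H1) $\mathbb EA_e^8\le C$, $\ \mathbb EW(A)^4\le C$, and $\|B_e\|_{1,2}\le CN^{-r/2}$;*
- *(H2) $\mathbb E\|A_eA'_e-\mathbb EA_eA'_e\|_{1,2}^2\to0$;*
- *(H3) $\Lambda(R)\to0$.*

*Then, for every observable,*

$$\mathbb E|P(B+R)-P(B+\gamma G)|\to0,$$

*and both quantities are self-averaging. The same holds for $P^*$.*

Condition (H1) fixes the scale, (H2) says that variances are homogeneous, and (H3) is the main requirement. There is no assumption on temperature or replica symmetry.

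**Corollary 1.** *Suppose also that $\gamma\ge c$. Evaluate an observable on the first $n$ states of the dynamics (1). Its values for $B+R$ and $B+\gamma G$ differ by $o(1)$ in probability. This holds when the initial state is given by the marks, and also when the value is maximized over all initial states.*

Both statements are proved in Appendices A–C.

### B. Exact tolerance

For $T\subseteq[K]$ let $\xi_i^T=\prod_{\nu\in T}\xi_i^\nu$ and $m_T(\sigma)=\xi^T\cdot\sigma/N$. We call $B$ *Hebbian* if

$$B_e=D^{-1/2}\sum_{T\in\mathcal S}\lambda_T\xi_e^T,\qquad|\lambda_T|\le C,\tag2$$

where $\mathcal S$ consists of the $K\le N^C$ singletons and at most $C$ other nonempty sets. Fix a target pattern $\mu$. A state is *$\varepsilon$-pure* if $|m_T|\le\varepsilon$ for all $T\in\mathcal S$ other than $\{\mu\}$. Let $P_\varepsilon$ and $P^*_\varepsilon$ be the restrictions of $P$ and $P^*$ to such states.

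**Theorem 2.** *Let $p\ge3$, and let $A=B+R$ be as in Theorem 1, with $B$ Hebbian, $\mathbb EA_e^2=1$ and $\lambda_\mu\to\lambda$. Let $(\tau_i,\xi_i^\mu)$ be independent of the other patterns, and put*

$$A_e^\lambda=\lambda\,\xi_e^\mu/\sqrt D+G_e.$$

*Then $P_\varepsilon(A)-P(A^\lambda)$ and $P^*_\varepsilon(A)-P^*(A^\lambda)$ vanish in probability as $N\to\infty$ and then $\varepsilon\to0$. Observables of the dynamics started from the marks also agree for $A$ and $A^\lambda$, up to $o(1)$ in probability.*

The proof is in Appendix D. Now let $\mathcal E_\mu(m)$ be the limit, in the same sense, of

$$\max\{-H(\sigma)/N:\ \sigma\text{ is }\varepsilon\text{-pure},\ |m_\mu(\sigma)-m|\le\varepsilon\}.$$

We call pattern $\mu$ *retrievable* if $\mathcal E_\mu(m)<\mathcal E_\mu(m')$ for some $0\le m<m'\le1$. This is the thermodynamic criterion: among pure states, an extensive barrier separates the best states of overlap $m'$ from those of overlap zero.

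The ground state of the Gaussian model in a field is given by the Parisi formula [15]:

$$\mathrm{GS}(h):=\lim_N\frac1N\mathbb E\max_\sigma\Big[\frac1{\sqrt D}\sum_eG_e\sigma_e+h\sum_i\sigma_i\Big]=\inf_\alpha\Big[\Phi_\alpha(0,h)-\frac r2\int_0^1t^r\alpha(t)\,dt\Big].$$

Here $\alpha\ge0$ is nondecreasing and integrable, $\partial_t\Phi=-\frac r2t^{r-1}(\Phi_{xx}+\alpha\Phi_x^2)$, and $\Phi(1,x)=|x|$. Define

$$E_p(m)=\inf_h\,[\mathrm{GS}(h)-hm],\qquad\lambda_c(p)=\inf_{0\le m<m'\le1}p\,\frac{E_p(m)-E_p(m')}{m'^p-m^p},\qquad K_c=\frac D{\lambda_c(p)^2}.$$

**Theorem 3.** *In the setting of Theorem 2, $\mathcal E_\mu(m)=\lambda m^p/p+E_p(m)$. Hence pattern $\mu$ is retrievable if and only if $\lambda>\lambda_c(p)$. Moreover $0<\lambda_c(p)<\infty$.*

*Proof.* At inverse temperature $\beta$, the Parisi formula writes the Gaussian pressure as an infimum of functions of $h$ with uniformly bounded second derivatives [15]. The pressure is also convex, so it is differentiable. Gaussian concentration and the Gärtner–Ellis theorem identify the pressure at fixed magnetization with its Legendre transform. As $\beta\to\infty$, the Gaussian ground state at magnetization $m$ is therefore $E_p(m)$, an even, concave and continuous function.

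By gauge symmetry the profile of $A^\lambda$ is $\lambda m^p/p+E_p(m)$. Apply Theorem 2 to the observable $-H/N-L|m_\mu-m|$ and let $L\to\infty$. This gives the formula for $\mathcal E_\mu$, and the threshold follows from the definition of $\lambda_c$, which is finite.

For positivity we use a second-moment argument, as in [16]. The likelihood ratio of $A^\lambda$ to $G$ has second moment $\mathbb E\exp(\lambda^2Nq^p/p+O(1))$, where $q$ is an average of $N$ random signs. This is $e^{o(N)}$ at $\lambda_0=\sqrt{p/2}$. Deviations of the ground state of $G$ have probability $e^{-cN}$, so $\lambda_0m^p/p+E_p(m)\le E_p(0)$. By concavity,

$$\frac{E_p(m)-E_p(m')}{m'-m}\ge\frac{E_p(0)-E_p(m')}{m'}\ge\frac{\lambda_0}p\,m'^{\,p-1},$$

which gives $\lambda_c\ge\lambda_0/p$. ∎

### C. Noisy learning

Let $p=2k\ge4$. For each $k$-set $f$ put $\eta_f^\mu=\xi_f^\mu+\omega\tilde\xi_f^\mu$, with independent standard Gaussians $\tilde\xi^\mu_f$. The Boltzmann machine of [1] produces the couplings $\sum_\mu\eta^\mu_f\eta^\mu_{f'}$. The energy sees their average over the $n_p=\frac12\binom pk$ splittings $e=f\cup f'$, so we set

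$$A_e=\frac1{s\sqrt K}\sum_\mu\frac1{n_p}\sum_{\{f,f'\}}\eta_f^\mu\eta_{f'}^\mu=:\frac1{s\sqrt K}\sum_\mu(\xi_e^\mu+\rho_e^\mu),\qquad s^2=1+\frac{2\omega^2+\omega^4}{n_p}.$$

The terms $\xi^\mu_e$ form $B$ and the terms $\rho_e^\mu$ form $R$.

**Proposition 1.** *If $K/N\to\infty$ and $D/(Ks^2)\to\lambda^2\in(0,\infty)$, then (H1)–(H3) hold. The patterns are therefore retrievable exactly when*

$$\lim\ \frac K{K_c}\Big(1+\frac{2\omega^2+\omega^4}{n_p}\Big)<1.$$

*Proof.* Put $u=1+\omega N^{(k-1)/2}/s$. Since $\omega^2\le Cs$, we have $u\sqrt{N/K}\le C(N/K)^{1/4}\to0$. The eighth moments are bounded by the Marcinkiewicz–Zygmund inequality.

Each $\xi^\mu_e$ and $\rho_e^\mu$ is centered under $\mathbb E_i$ for every $i\in e$. Suppose that $Z=\sum_TZ_T$, where $Z_T$ is a combination of products with one such factor for each pattern in $T$, all on synapses containing $1$ and $2$. In the Hoeffding decompositions of $g,g'$ with respect to patterns, only the components indexed by $T$ pair with $Z_T$. Hence

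$$\|Z\|_{1,2}\le\max_T\|Z_T\|_{1,2}.\tag3$$

This bounds $\|B_e\|_{1,2}$. In the products of (H2), the terms with equal pattern indices have total variance $O(1/K)$. By (3), the others have $\mathbb E\|\cdot\|_{1,2}^4\le CK^2K^{-4}$. Thus (H2) holds.

By the colouring argument of Appendix A, we may take the vectors in $\mathbf v$ to have disjoint supports. Then $\rho_I^\mu[\mathbf v]$ is a sum of boundedly many products of two contracted factors. A contracted $\tilde\xi$ is a Gaussian of variance at most one. A contracted $\xi$ is, up to sign, a product of independent Rademacher sums, each of variance at most one and bounded by $\sqrt N$. When $1,2\in I$, there are three cases.

- If both neurons lie in one Gaussian factor, the norm $\|\cdot\|_{1,2}$ is zero.
- If they lie in different factors, it is at most $\omega^2$ or $\omega N^{(k-1)/2}$.
- If both lie in the pattern factor, it is at most $\omega N^{(k-2)/2}$ times the modulus of the Gaussian factor. The supremum of that modulus over $\mu$ and $\mathbf v$ is $O(\sqrt N)$ in $L^4$.

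By (3), $\Lambda(R)\le Cu\sqrt{N/K}\to0$.

Finally, write $R_1[g,\mathbf v]=(KN)^{-1/2}\sum_\mu Z_\mu$. The $Z_\mu$ are independent and centered, and the same factorization gives $\mathbb E|Z_\mu|^l\le C^l\,l!\,u^{l-2}$ for $l\ge2$. Bernstein's inequality on a net of size $e^{CN}$ gives $\|W(R)\|_{L^4}\le C(1+u\sqrt{N/K})$. Lemma 4 bounds $W(B)$. ∎

Thus for $1<a\le p-1$ noisy learning is equivalent to noisy storing. This establishes the exponent $(p-1-a)/4$ of [1], together with its constant.

### D. Noisy storing and nonlinear synapses

Now let each synapse be a noisy device fed with its own Hebbian signals:

$$A_e=\phi(\xi_e^1,\dots,\xi_e^K;U_e),\qquad\mathbb E\phi=0,\quad\mathbb E\phi^2=1,\quad\mathbb E\phi^8\le C.$$

Put $\hat\phi(T)=\mathbb EA_e\xi_e^T$ and $\lambda_T=\sqrt D\,\hat\phi(T)$.

**Proposition 2.** *Suppose that these coefficients define a Hebbian $B$ through (2), and that*

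$$\sum_{T\in\mathcal S}|\lambda_T|\le CD,\qquad\max_{T\notin\mathcal S}|\lambda_T|\to0,\qquad\max_{T\ne\emptyset}|\widehat{\phi^2}(T)|\to0.$$

*Then $B$ and $R=A-B$ satisfy the hypotheses of Theorem 1.*

*Proof.* The arrays $B$ and $R$ are orthogonal. For any function $\chi(\xi_e;U_e)$, the characters diagonalize the two-neuron operator, so $\|\chi\|_{1,2}=\max_T|\hat\chi(T)|$. The triangle inequality gives (H3). Khintchine's inequality and Lemma 4 give (H1).

For $T\ne\emptyset$, the convolution defining $\widehat{B^2}(T)$ has boundedly many terms, so it is $O(1/D)$. Also $|\widehat{BR}(T)|\le\sum|\hat B|\cdot\max|\hat R|\to0$. Since $R^2=\phi^2-B^2-2BR$, (H2) follows. ∎

The middle condition cannot be dropped. For $T\notin\mathcal S$, the state $\xi^T$ feels a mean aligned field $\lambda_T(1+o(1))$ in the true network, and none in the Gaussian one.

In the following examples $p\ge3$ and $\lambda_\mu$ has a finite positive limit. Inequalities refer to limiting ratios.

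*Additive noise and dilution.* Take $\phi$ proportional to $\sum_\mu(\xi^\mu_e+\omega\tilde\xi^\mu_e)$, and keep each synapse with a fixed probability $\varrho$. Only singleton coefficients are nonzero, and $\widehat{\phi^2}(T)=O(1/D)$ for $T\neq\emptyset$. Retrieval holds exactly when $K(1+\omega^2)<\varrho K_c$.

*Clipping.* Take $K$ odd and $\phi=\operatorname{sign}\sum_\mu\xi_e^\mu$. Coefficients of even order vanish, and $|\hat\phi([K])|=\hat\phi(\{\mu\})\sim\sqrt{2/(\pi K)}$ [17]. All others are $O(1/K)$ by symmetry and Parseval's identity. We include $[K]$ in $\mathcal S$ and find that retrieval holds exactly when $K<\frac2\pi K_c$.

*Optimality.* Parseval's identity gives $\sum_\mu\lambda_\mu^2\le D$. Hence no rule covered by Proposition 2 has more than $(1+o(1))K_c$ retrievable patterns, and Hebb's rule is optimal. If $|\phi|=1$, any $K'$ patterns satisfy $\sum\hat\phi(\{\mu\})\le\mathbb E|\sum\xi_e^\mu|\sim\sqrt{2K'/\pi}$. So clipping is optimal among the binary rules in this class.

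*Bounded synapses* [18]. A weight starts uniformly in $\{1,\dots,M\}$, with $M\asymp\sqrt D$, and adds each $\xi_e^\mu$ in turn unless it would leave this range. Let $\phi$ be its standardized final value. Suppose that the oldest element $\mu$ of $T$ has age $t$, and let $F$ be the random map made by the last $t$ steps. Since the uniform law is stationary, any function $g$ of the final weight satisfies

$$\hat g(T)=M^{-1}\,\mathbb E\big[(g(F(M))-g(F(1)))\,\xi_e^{T\setminus\mu}\big].$$

Here $F(M)-F(1)=(M-1-\mathcal R_t)_+$, where $\mathcal R_t$ is the maximum minus the minimum of the unconstrained walk. Reversing one step changes $\mathcal R_t$ by at most two. Therefore $\hat\phi(T)=O(M^{-2})$ for $|T|\ge2$, and $\widehat{\phi^2}(T)=O(1/M)$ for $T\ne\emptyset$. Mean exit times are $O(M^2)$, so $\sum_\mu\lambda_\mu\le CD$. Proposition 2 applies, and Donsker's theorem gives

$$\lambda_\mu\sim\frac{\sqrt{12D}}M\,\Theta(t/M^2),\qquad\Theta(x)=\frac8{\pi^2}\sum_{l\ \mathrm{odd}}l^{-2}e^{-l^2\pi^2x/2}.$$

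The optimal memory span is thus $K_c\max_x12x\,\Theta(x)^2\approx0.295\,K_c$ for every $p\ge3$.

## IV. Conclusions

Under conditions of scale and homogeneity, correlations in synaptic noise are irrelevant once the coherence vanishes. A dense network then behaves near each pattern as a Gaussian spin glass with one planted state. Slow noise, learning errors, storing errors and synaptic nonlinearity all enter through the single number $\lambda$.

The dynamical statements concern a fixed number of steps and do not resolve $o(N)$ neurons. The threshold $\lambda_c$ concerns the energy profile of pure states, and we do not identify it with a long-time dynamical threshold. We also make no equivalence claim for corrupted patterns, or for noisy learning at load $K=O(N)$.

## Appendix A: Uniform bounds

We write $o_\delta$ for a quantity that vanishes as $N\to\infty$ and then $\delta\to0$. We call $\mathbf v$ *$\delta$-sparse* if one of its vectors has at most $\delta N$ nonzero entries.

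*Colouring.* Split the neurons outside $I$ into $m$ uniformly random classes $V_1,\dots,V_m$, and restrict $v^s$ to $V_s$. The average of the resulting form is $m^{-m}A_I[\mathbf v]$. To bound a seminorm, we may therefore assume that the vectors are supported on fixed disjoint sets.

**Lemma 1.** *Let $F_t(j_1,\dots,j_m)$, with $j_s\in V_s$ and $t$ in a deterministic set, involve no neuron of $\bigcup V_s$ except $j_1,\dots,j_m$. Let $F_t[\mathbf v]$ be the associated multilinear form, and for $j\in V_s$ let $F_{t,j}[\mathbf v]$ be the coefficient of $v^s_j$. For independent random signs $\boldsymbol\zeta$, in $L^2$ or $L^4$,*

$$\Big\|\sup_{t,\mathbf v}|F_t[\mathbf v]|\Big\|\le C\Big\|\sup_t|F_t[\boldsymbol\zeta]|\Big\|+C\sum_j\Big\|\sup_{t,\mathbf v}\mathbb E_j|F_{t,j}[\mathbf v]|\Big\|.$$

*Proof.* Maximizing over $v^1$ gives $\sum_{j\in V_1}|F_{t,j}|$. The summands are independent given the variables that do not involve $V_1$. Subtract their means, symmetrize, and remove the absolute values by the contraction principle [19, Lemma 6.3 and Theorem 4.12]. This replaces $v^1$ by random signs. Freeze these signs and repeat for $V_2,\dots,V_m$. ∎

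We call the two parts of the bound the *sign term* and the *mean term*. The next proof uses Maurey's sampling argument, in the spirit of Bourgain's work on $\Lambda(p)$ sets [20].

**Lemma 2.** *Let $u_j$ be at most $N$ independent vectors in a Hilbert space, with $\mathbb E\|u_j\|^4\le1$ and $\mathbb E\langle g,u_j\rangle^2\le\|g\|^2/N$ for all $g$. Let $M(s)$ be the largest norm of a signed sum of at most $s$ of them. Then*

$$\mathbb EM(\delta N)\le C(\delta^{1/8}+N^{-1/16})\sqrt N.$$

*Proof.* Put $\kappa^4=N^{-1}\sum\|u_j\|^4$. For $N^{1/4}\le s\le N$ let $\ell=\lfloor cs(s/N)^{1/4}\rfloor$, and let $x$ attain $M(s)$. Sampling $\ell$ of its terms with replacement and rescaling gives some $x'$ with

$$\|x-x'\|^2\le(s/\ell)\,\kappa^2\sqrt{sN}\le C\kappa^2N(s/N)^{1/4}.$$

With $g=x'/\|x'\|$ (or $g=0$ if $x'=0$), we have $\|x\|\le\langle g,x\rangle+2\|x-x'\|$.

The direction $g$ is determined by one of at most $(3eN/\ell)^\ell$ signed multisets. For a fixed multiset, each index outside it satisfies $|\langle g,u_j\rangle|>\ell^{-1/2}$ with conditional probability at most $\ell/N$, independently. More than $s/4$ indices do so with probability at most $e^{2\ell-s/4}$. For small $c$ we have $\ell\le s/4$, and a union bound shows that, with probability at least $1-e^{-s/8}$,

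$$M(s)\le M(s/2)+s\ell^{-1/2}+2\|x-x'\|\le M(s/2)+C(1+\kappa)(s/N)^{1/8}\sqrt N.$$

Iterate from $s=\delta N$, and finish with $M(N^{1/4})\le\kappa N^{7/16}$. On the exceptional event use $M\le\kappa N$. ∎

For $I\ni1$ put $\Upsilon_I=\sup_{\mathbf v}(\mathbb E_1A_I[\mathbf v]^2)^{1/2}$, and let $\Upsilon_I^\delta$ be the same supremum over $\delta$-sparse $\mathbf v$. Let $Q_\delta$ be the supremum of $N^{-1/2}|A_\emptyset[\mathbf v]|$ over $\delta$-sparse $\mathbf v$.

**Lemma 3.** *Under (H1) and (H3), for $A\in\{B,R\}$:*

*(a) $\|\Upsilon_I\|_{L^4}\le C$ and $\|\Upsilon_I^\delta\|_{L^2}=o_\delta$;*

*(b) if $|I|\ge2$, then $\limsup_N\mathbb E\sup_{\mathbf v}\mathbb E_1(|A_I[\mathbf v]|-L)_+^2\le C/L^2$;*

*(c) $\|Q_1\|_{L^2}\le C$ and $\|Q_\delta\|_{L^2}=o_\delta$.*

*Proof.* Let $|Z|_2$ and $|Z|_4$ be the norms under $\mathbb E_1$, and put

$$[Z]_L=\inf\{|Z'|_2+|Z''|_4/L:\ Z=Z'+Z''\}.$$

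Since $|(|Z|-L)_+|_2\le[Z]_L+L[Z]_L^2$, part (b) follows from $\|\sup_{\mathbf v}[A_I[\mathbf v]]_L\|_{L^4}\le C/L+o(1)$. We prove this bound and (a) by induction on $m=p-|I|$. The case $m=0$ follows from (H1).

Colour, and let $\Pi_s$ average the $U_f$ such that $f$ contains $1$ and meets $V_s$. Decompose the identity as

$$\Pi_1\cdots\Pi_m+\sum_s\Pi_1\cdots\Pi_{s-1}(1-\Pi_s).$$

Each $\Pi_s$ contracts the three norms. If $\mathbf v'$ omits $v^s$, then

$$(1-\Pi_s)A_I[\mathbf v]=N^{-1/2}\sum_{j\in V_s}v_j^s\,(1-\Pi_s)A_{Ij}[\mathbf v']$$

is a sum of conditionally independent centered terms. By the Marcinkiewicz–Zygmund inequality, its squared norm is at most $CN^{-1}\sum_j(v_j^s)^2\|A_{Ij}[\mathbf v']\|^2$, for each of the three norms. The induction hypothesis handles these terms. When $v^s$ is the sparse vector, use the Cauchy–Schwarz inequality and the $L^4$ bound.

The norms $|\cdot|_2$ and $[\cdot]_L$ of $\Pi_1\cdots\Pi_mA_I[\mathbf v]$ are suprema of $\mathbb E_1gA_I[\mathbf v]$. Here $g$ ranges over a fixed class of functions of $(U_f)_{1\in f\subseteq I}$, with $|g|_2\le1$. Apply Lemma 1 with $t=g$. We have

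$$\mathbb E_j|\mathbb E_1gA_{Ij}[\mathbf v']|\le\|A_{Ij}[\mathbf v']\|_{1,j}.$$

So the mean term is at most $C\Lambda(R)$ for $R$, and $CN^{(1-|I|)/2}$ for $B$ by the triangle inequality. By Khintchine's inequality, the sign term is at most $C$ for $|\cdot|_2$ and $C/L$ for $[\cdot]_L$.

If $v^1$ is sparse, take $t=(g,v^1)$ and apply Lemma 1 to the other vectors. The mean term is at most $C\delta+o(1)$. The sign term is $N^{-1/2}M(\delta N)$ for the vectors $u_j=\Pi_1\cdots\Pi_mA_{Ij}[\boldsymbol\zeta]$, $j\in V_1$. Condition on $\boldsymbol\zeta$ and on the variables not involving $V_1$. Then the $u_j$ are independent and identically distributed, and they satisfy Lemma 2 after division by

$$\sqrt N\|A_{Ij}[\boldsymbol\zeta]\|_{1,j}+(\mathbb E_j|u_j|_2^4)^{1/4}.$$

This factor has bounded mean. So the sign term is $o_\delta$ in $L^1$, and in $L^2$ by the $L^4$ bound. This proves (a) and (b).

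For (c), apply Lemma 1 with the sparse vector as $t$. The mean term is at most $C\|\Upsilon_1^\delta\|_{L^2}$. The sign term is at most $C\sqrt\delta$ by the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *If $A_e=\chi(\xi_e;U_e)$ with $\mathbb E\chi^8\le C$ and $\max|\hat\chi|\le CN^{-r/2}$, then $\mathbb EW(A)^4\le C$.*

*Proof.* For $p=2$ this is immediate. Otherwise colour $A_1[g,\mathbf v]$ and apply Lemma 1 with $t=g$. The sign term is bounded. The mean term is at most $C$ times the $L^4$ norm of

$$\sup_{g,\mathbf v'}\Big(\mathbb E_j\Big(\sum_kg_kA_{1kj}[\mathbf v']\Big)^2\Big)^{1/2},$$

where $\mathbf v'$ has $r-2$ vectors. The parts of the $A_e$ that are centered in $U_e$ are orthogonal under $\mathbb E_j$ and contribute at most $C$. We may therefore assume that $\chi$ depends on $\xi_e$ only.

Dualize with a function $g'$ of $(\xi^\nu_j)_\nu$ and apply Lemma 1 again, with $t=(g,g')$. Since $\|g\|_{\ell^1}\le\sqrt N$, the mean term is $O(N^{-1/2})$. The sign term is the $L^4$ norm of $\|\Gamma\|_{\rm op}^{1/2}$, where

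$$\Gamma_{kk'}=\sum_Tw_T\,\xi_k^T\xi_{k'}^T,\qquad w_T=\hat\chi(T)^2\prod_s\Big(N^{-1/2}\sum_{l\in V_s}\zeta_l\xi_l^T\Big)^2\le CN^{-2},$$

and the product has $r-2$ factors. The diagonal entries all equal $\sum_Tw_T$, which is bounded in $L^2$. For $k\ne k'$ we have $\mathbb E\Gamma_{kk'}^2=\mathbb E\sum_Tw_T^2\le CN^{-2}$. Hence $\mathbb E\|\Gamma\|_{\rm op}^2\le C$. ∎

## Appendix B: The noise on one neuron is Gaussian

Assume the hypotheses of Theorem 1. Fix $d$ and $1\le k\le r$, and put $m=p-k$. Let $\iota:[d]\to[N]$ be a uniformly random injection with $\iota(1)=1$. Consider a fixed finite list of forms

$$Z_\alpha=A^\alpha_{\iota(I_\alpha)}[v^\alpha],\qquad A^\alpha\in\{B,R\},\quad1\in I_\alpha\subseteq[d],\quad|I_\alpha|=k.$$

For $j\notin\iota([d])$ put $Z_{\alpha,j}=A^\alpha_{\iota(I_\alpha)j}[v^\alpha]$, and define

$$\Sigma^{(m)}_{\alpha\beta}=m!\ \mathbf 1\{I_\alpha=I_\beta\}\ \mathbb E[A_e^\alpha A_e^\beta]\ (v^\alpha\cdot v^\beta/N)^m.$$

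If $k\ge2$, let $X$ be the whole list and let $Y$ be empty. If $k=1$, let $X$ consist of the $R$-forms, and let $Y$ consist of the $B$-forms and a mark of neuron $1$. The mark may be chosen among polynomially many, with uniformly bounded second moments.

Call a quantity *negligible* if $\mathbb E\sup\mathbb E_\iota|\cdot|\to0$. The supremum is over all vectors and marks, so these may depend on the disorder.

**Proposition 3.** *For $c\in[-1,1]^N$ and any fixed bounded continuous $F$, the following are negligible:*

$$(V_k)\qquad\mathbb E_1\Big|\frac1N\sum_jc_j\big(Z_{\alpha,j}Z_{\beta,j}-\Sigma_{\alpha\beta}^{(m-1)}\big)\Big|,$$

$$(G_k)\qquad\mathbb E_1F(X,Y)-\mathbb E_1\mathbb E_{\mathcal G}F(\mathcal G,Y).$$

*Here $\mathcal G$ is an independent centered Gaussian vector whose covariance is the $X$-block of $\Sigma^{(m)}$.*

*Proof.* We prove $(V_r)$, then $(V_k)\Rightarrow(G_k)$, then $(G_{k+1})\Rightarrow(V_k)$. By Lemma 3(a), we may set boundedly many entries of the vectors to zero at negligible cost.

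**Step 1: $(V_r)$.** Here $\kappa_j=Z_{\alpha,j}Z_{\beta,j}-\Sigma^{(0)}_{\alpha\beta}$ does not depend on the vectors. If $I_\alpha=I_\beta$, then

$$\sup_c\mathbb E_1\Big(\frac1N\sum_jc_j\kappa_j\Big)^2\le\frac1{N^2}\sum_{j,j'}|\mathbb E_1\kappa_j\kappa_{j'}|.$$

For $j\ne j'$ we have $\mathbb E_j|\mathbb E_1\kappa_j\kappa_{j'}|\le\|\kappa_j\|_{1,j}\,|\kappa_{j'}|_2$, and (H2) applies. The diagonal contributes $O(1/N)$.

Otherwise choose $a\in I_\alpha\setminus I_\beta$. Fix all values of $\iota$ except $i=\iota(a)$, and write $\kappa_{ij}$ for $\kappa_j$. Squaring as above, with the average over $i$ included, we need to bound $\mathbb E|N^{-1}\sum_i\kappa_{ij}\kappa_{ij'}|$ for $j\ne j'$. The summands are conditionally independent, so this is at most $\mathbb E|\mathbb E_i\kappa_{ij}\kappa_{ij'}|+CN^{-1/2}$. The factors $Z_{\beta,j}$ and $Z_{\beta,j'}$ do not involve $i$, while

$$\mathbb E_j(\mathbb E_iZ_{\alpha,j}Z_{\alpha,j'})^2\le\|Z_{\alpha,j}\|_{i,j}^2\ \mathbb E_iZ_{\alpha,j'}^2.$$

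The right side has mean $O(1/N)$ by (H1) and (H3). This proves $(V_r)$.

**Step 2: $(V_k)\Rightarrow(G_k)$.** We use Stein's method. Let the vectors vanish on $\iota([d])$, and let $S$ contain each other neuron independently with probability $\eta$. Let $Z^S$ be $Z=(X,Y)$ with the vectors set to zero on $S$, and put $\Delta=Z-Z^S$. For every form,

$$\mathbb E_S\Delta_\alpha=(1-(1-\eta)^m)Z_\alpha.\tag4$$

Expand $\Delta_\alpha$ in the centered variables $\pi_j=\mathbf 1_{j\in S}-\eta$. By orthogonality and Lemma 3(a), it differs from

$$\Delta'_\alpha=\frac m{\sqrt N}\sum_j\pi_jv_j^\alpha Z_{\alpha,j}$$

by a remainder whose square has $\mathbb E\sup\mathbb E_S\mathbb E_1$ at most $C\eta^2$. Now clip each $Z_{\alpha,j}$ at $\pm L$. The clipped sum has fourth moment at most $CL^4(\eta^2+\eta/N)$, and Lemma 3(b) controls the rest. Therefore

$$\limsup_N\mathbb E\sup\mathbb E_S\mathbb E_1\min(|\Delta|^2,|\Delta|^3)\le C(L^3\eta^{3/2}+\eta L^{-2}+\eta^2),\tag5$$

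which is $o(\eta)$ for $L=\eta^{-1/10}$.

Next let $F$ be bounded, with bounded first and second derivatives. We claim that, for each component $\alpha$ of $X$,

$$\mathbb E\sup|\mathbb E_1\Delta_\alpha F(Z^S)|\to0\quad\text{uniformly in }S.\tag6$$

By Lemma 3(a) we may restrict the vectors to a grid of small fixed mesh. This leaves $e^{O(N)}$ choices of vectors and marks. By telescoping and colouring, we may replace $\Delta_\alpha$ by a form with one vector $v$ supported on a set $V\subseteq S$ and the others, $\mathbf v'$, vanishing on $V$. The quantity in (6) becomes

$$\frac1N\sum_{j\in V}v_jy_j,\qquad y_j=\sqrt N\,\mathbb E_1\big[A^\alpha_{\iota(I_\alpha)j}[\mathbf v']\,F(Z^S)\big].$$

Condition on the variables that do not involve $V$. Since $F(Z^S)$ does not involve $V$, the $y_j$ are independent, and

$$\mathbb E_j|y_j|^2\le CN\sup_{\mathbf v'}\|A^\alpha_{\iota(I_\alpha)j}[\mathbf v']\|_{1,j}^2.$$

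The right side does not depend on $j$ and tends to zero in probability. For $R$ this is (H3). For $B$, which occurs in $X$ only if $k\ge2$, it is $O(N^{1-k})$.

So, outside an event of vanishing probability, $|y_j|>\delta$ has conditional probability at most some $\epsilon_N\to0$. The probability that some choice produces more than $\delta N$ such indices is at most $e^{O(N)}\epsilon_N^{\delta N}\to0$. When none does, the indices with $|y_j|\le\delta$ contribute at most $\delta$. The others make up a $\delta$-sparse form and contribute $o_\delta$. Lemma 3(a) also controls the exceptional events. This proves (6).

Combine (4)–(6) with the Taylor expansion of $F(Z)-F(Z^S)$:

$$(1-(1-\eta)^m)\,\mathbb E_1X_\alpha F(Z)=\sum_\beta\mathbb E_1\big[\partial_\beta F(Z)\,\mathbb E_S\Delta'_\alpha\Delta'_\beta\big]+o(\eta)+o_N(1).$$

By $(V_k)$, we may replace $\mathbb E_S\Delta'_\alpha\Delta'_\beta$ by $\eta(1-\eta)m\,\Sigma^{(m)}_{\alpha\beta}$. This vanishes for $\beta$ in $Y$, because $\mathbb EB_eR_e=0$. Divide by $m\eta$, and let $N\to\infty$ and then $\eta\to0$. We find that

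$$\mathbb E_1X_\alpha F(Z)-\sum_{\beta\text{ in }X}\Sigma_{\alpha\beta}^{(m)}\,\mathbb E_1\partial_\beta F(Z)$$

is negligible. Take $F=\exp(\mathrm iu\,t\cdot X+\mathrm i\,t'\cdot Y)$ and integrate the resulting differential equation over $u\in[0,1]$. This gives $(G_k)$ for trigonometric polynomials. Tightness, from Lemma 3(a), extends it to bounded continuous $F$.

**Step 3: $(G_{k+1})\Rightarrow(V_k)$.** By Lemma 3(b) we may clip $Z_{\alpha,j}$ and $Z_{\beta,j}$ at $\pm L$. Let $\kappa_j$ be the clipped product minus its Gaussian expectation, which tends to $\Sigma_{\alpha\beta}^{(m-1)}$ as $L\to\infty$. As in Step 1, it suffices to bound the average of $|\mathbb E_1\kappa_j\kappa_{j'}|$ over $\iota$ and $j\ne j'$. Regard $j,j'$ as $\iota(d+1),\iota(d+2)$ and apply $(G_{k+1})$. The Gaussians associated with $j$ and with $j'$ are independent, so this average is negligible. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

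By uniform approximation, we may assume that $\Psi$, and $\psi$ as a function of the fields, have bounded derivatives of orders one to three. The statement for $P^*$ follows by replacing $\mathcal O$ with $\beta\mathcal O$ and letting $\beta\to\infty$.

**Interpolation.** Append an independent Bernoulli$(t)$ variable $\theta_i$ to $U_{\{i\}}$, append $G_e$ to $U_e$, and put

$$R_e^t=\theta_eR_e+(1-\theta_e)\gamma G_e,\qquad A=B+R^t.$$

The pair $(B,R^t)$ satisfies (H1)–(H3) uniformly in $t$. Indeed, multiplication by $\theta_e$ is absorbed into the vectors and test functions. The variables $G_e$, $G_e^2-1$ and $G_eB_e$ have zero norm $\|\cdot\|_{1,2}$, and Lemma 4 bounds $W(G)$.

Within distance $\delta$ of $t=0$ or $t=1$, the array differs from the endpoint only on synapses that meet a set of about $\delta N$ neurons at most. By Lemma 3(c), this changes $\mathbb EP$ by $o_\delta$. It thus suffices to show that $\frac d{dt}\mathbb EP(A)\to0$ boundedly on compact subsets of $(0,1)$.

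Let $\mathcal O^-$ be the observable without the term $i=1$ and without the synapses containing $1$. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle_-$ be the Gibbs averages for $N\mathcal O$ and $N\mathcal O^-$ on the same configuration space, and put $\mathcal D=N(\mathcal O-\mathcal O^-)$. By exchangeability,

$$\frac d{dt}\mathbb EP(A)=\frac1{t(1-t)}\,\mathbb E\big[(\theta_1-t)\log\langle e^{\mathcal D}\rangle_-\big].\tag7$$

**Uniform integrability.** The deleted synapses contribute $d_k^a=c_pN^{-1/2}\sigma_1^aA_{1k}[\sigma^a]$ to $h_k(\sigma^a)$. Taylor's formula gives

$$|\mathcal D|\le C(1+|\tau_1|+W(A)^2+\ell_1),\qquad\ell_i=\sum_{a,u}|A_i[u,\sigma^a,\dots,\sigma^a]|.$$

Here $u$ runs over $\sigma^a$ and the bounded vectors formed by the first derivatives of $\psi$ at the sites $k$. These derivatives may be evaluated at the fields with or without neuron $1$.

Without it, $u$ does not involve neuron $1$. Lemma 3(a) and (H1) then give $\mathbb E\langle\mathcal D^2\rangle_-\le C$.

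With it, $u$ is the same whichever neuron is deleted. Any $\delta N$ of the $\ell_i$ then sum to at most $CNQ_\delta$, so

$$\frac1N\sum_i\ell_i\mathbf 1\{\ell_i>L\}\le CQ_\delta+CQ_1\mathbf 1\{CQ_1>\delta L\}.$$

By exchangeability and Lemma 3(c), $\mathbb E\langle|\mathcal D|\rangle\le C$ and $\lim_L\limsup_N\mathbb E\langle(|\mathcal D|-L)_+\rangle=0$.

Jensen's inequality gives $\langle\mathcal D\rangle_-\le\log\langle e^{\mathcal D}\rangle_-\le\langle\mathcal D\rangle$, so the logarithm in (7) is uniformly integrable. If $\mathcal D_L$ is $\mathcal D$ clipped at $\pm L$, we also have

$$-\log\big(1+e^{-L-\langle\mathcal D\rangle_-}\big)\le\log\langle e^{\mathcal D}\rangle_--\log\langle e^{\mathcal D_L}\rangle_-\le\langle(|\mathcal D|-L)_+\rangle.$$

We may therefore replace $\mathcal D$ by $\mathcal D_L$ in (7).

**The derivative vanishes.** Approximate the logarithm by a polynomial on $[e^{-L},e^L]$. Since $\langle\cdot\rangle_-$ does not involve neuron $1$, it suffices to prove, for each fixed number of replicas, that

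$$\mathbb E\sup_{\boldsymbol\sigma^{(1)},\boldsymbol\sigma^{(2)},\dots}\Big|\mathbb E_1(\theta_1-t)\prod_le^{\mathcal D_L(\boldsymbol\sigma^{(l)})}\Big|\to0.\tag8$$

Let $\psi_k$ denote the $k$-th summand of the observable. Expanding around the system without neuron $1$ gives

$$\mathcal D=\nabla\Psi\cdot\Big[\psi_1+\sum_{k\ne1}\sum_a\partial_a\psi_k\,d_k^a+\frac12\sum_{k\ne1}\sum_{a,a'}\partial^2_{aa'}\psi_k\,d_k^ad_k^{a'}\Big]+o(1).$$

By Lemma 3(a,b), the error satisfies $\mathbb E\sup\mathbb E_1\min(1,|o(1)|)\to0$. By $(V_1)$, the quadratic term may be replaced by a bounded number that does not involve neuron $1$. By polarization, the linear term and the fields in $\psi_1$ are combinations of boundedly many forms $B_1[v]+R_1^t[v]$.

The product in (8) is thus approximated by a bounded continuous function of these forms, of $\tau_1$, and of parameters in a compact set. Apply $(G_1)$ on a finite net of parameters, with $\theta_1$ included in the mark. The $R^t$-forms become Gaussians independent of $\theta_1$, $\tau_1$ and the $B$-forms. Since $\theta_1$ is independent of $\tau_1$ and the $B$-forms, the resulting expectation is zero. This proves (8).

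**Self-averaging.** Reveal the $U_f$ in increasing order of $\max f$. The $i$-th martingale difference of $NP$ is unchanged if we subtract the log-partition function without neuron $i$. These differences are therefore uniformly integrable. After truncation at $L$, the bounded parts contribute $O(L\sqrt N)$ in $L^1$, and the others contribute $N\,o_L(1)$. Hence $\mathbb E|P-\mathbb EP|\to0$, and Theorem 1 follows. ∎

**Remark (penalties).** If $B$ is Hebbian, Theorem 1 remains true after adding $\sum_a\sum_{T\in\mathcal S,\,T\ne\{\mu\}}w(m_T(\sigma^a))$ to $\mathcal O$, where $w$ is smooth and vanishes near zero. Indeed, outside an event of probability $e^{-cN}$ the $\xi^T$ are nearly orthogonal. Every state then has boundedly many overlaps near the support of $w$. So $\mathcal D$ gains a bounded term $\sum w'(m_T^-)\xi_1^T\sigma_1^a+O(1/N)$, where $m_T^-$ omits neuron $1$. The signs $\xi_1^T$ that occur form one of polynomially many marks, as Proposition 3 allows. On the exceptional event the added term is polynomially bounded.

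**Proof of Corollary 1.** In the Gaussian network, given $B$, the fields of a fixed state have covariance at least $\gamma^2/2$ times the identity. The probability that some state has $\delta N$ fields in $[-x,x]$ is at most $4^N(Cx)^{\delta N}$, which vanishes for small $x$. So all states have few small fields. This property is expressed by the maximum of an observable, and Theorem 1 transfers it to $B+R$.

Define the defect

$$\mathsf d(\boldsymbol\sigma)=\frac1N\sum_i\sum_{a<n}\max\{0,-\sigma_i^{a+1}h_i(\sigma^a)\}.$$

If a cue is prescribed, add the normalized Hamming distance from $\sigma^1$ to the cue. True trajectories have zero defect.

Conversely, a sequence with small defect is close to a true trajectory, by induction on $a$. If the $a$-th states are close, their fields are close in normalized $\ell^1$, by Lemma 3(c). The next states can then differ only where $h_i(\sigma^a)$ is small, where the two fields differ appreciably, or where the defect is appreciable. All three sets are small.

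Since $\max|\mathcal O|$ is tight, $\max(\mathcal O-L\mathsf d)$ approximates the required quantity in each network as $L\to\infty$. Theorem 1 applies to this maximum. ∎

## Appendix D: Proof of Theorem 2

As before, it suffices to treat $P$ and smooth observables.

We first consider $B+\gamma G$. On $\varepsilon$-pure states the non-singleton terms of $B$ change the fields by $O(\varepsilon)+o(1)$, so we delete them. A pattern $\nu\ne\mu$ contributes the fields

$$d_i^a=\frac{\lambda_\nu}D\sum_{e\ni i}\xi_e^\nu\sigma^a_{e\setminus i}.$$

Multiply these by $\mathbf 1\{\max_a|m_\nu(\sigma^a)|\le\varepsilon\}$, which changes nothing on pure states. Let $\tilde P$ be the unrestricted pressure of this truncated model. Following Lindeberg's method [7], we replace the truncated contributions one at a time by untruncated ones, with independent standard Gaussians in place of the $\xi_e^\nu$.

Let $\mathcal H(s)$ be $N\mathcal O$ with the current contribution $d$ multiplied by $s\in[0,1]$, and put $X=|\mathcal H'(0)|+\|d\|_2+\|d\|_2^2$. Then $|\mathcal H^{(l)}(s)|\le CX^l$ for $l=1,2,3$.

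By Newton's identities, the elementary symmetric polynomial of degree $l$ in $N$ signs with sum $z\sqrt N$ is at most $CN^{l/2}(1+|z|)^l$ in absolute value. Hence

$$|\mathcal H'(0)|+\|d\|_2\le C|\lambda_\nu|\,N^{1-p/2}(1+|z'|)(1+|z|)^r.$$

Here $z=(\sqrt N\,m_\nu(\sigma^a))_a$, and the components of $z'$ have the form $N^{-1/2}\sum_iu_i\xi_i^\nu$, with bounded $u$ independent of $\xi^\nu$. Both vectors are sub-Gaussian.

Since $p\ge3$, the truncation gives $X\le C+C\varepsilon(|z|^2+|z'|^2)$. For any fixed $C'$ and small enough $\varepsilon$, we therefore have, uniformly in $\boldsymbol\sigma$,

$$\mathbb Ee^{C'X}\le C,\qquad\|X\|_{L^6}\le C|\lambda_\nu|N^{1-p/2}.$$

The Gaussian contribution satisfies the same bounds. Its first two moments match those of the truncated contribution up to $e^{-cN}$, because the $\xi^\nu_e$ are centered and orthonormal.

Let $\langle\cdot\rangle_0$ be the Gibbs average at $s=0$. For a smooth test function of the pressure, the third derivative in $s$ is at most $CN^{-1}\langle X^3e^{CX}\rangle_0\langle e^{CX}\rangle_0$. Since $\sum_\nu|\lambda_\nu|^3\le CD$, the total replacement error is at most

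$$CDN^{2-3p/2}+N^Ce^{-cN}=O(N^{1-p/2}).$$

The resulting Gaussian variance is $1-O(1/D)$, and $P(A^\lambda)$ is self-averaging by Theorem 1. Thus $\tilde P-P(A^\lambda)\to0$ in probability.

Every $T\in\mathcal S$ other than $\{\mu\}$ contains some $\nu\ne\mu$. Removing that pattern from the truncated model, and using the inequalities of Hölder and Hoeffding, we get

$$\mathbb E\langle\mathbf 1\{|m_T(\sigma^a)|>\varepsilon\}\rangle\le\mathbb E\langle\mathbf 1\{|m_T(\sigma^a)|>\varepsilon\}e^{CX}\rangle_0\langle e^{CX}\rangle_0\le Ce^{-cN}.$$

So pure states carry almost all the Gibbs mass. This proves the claim for $B+\gamma G$.

To pass to $A=B+R$, choose a penalty $w\le0$ that vanishes on $[-\varepsilon/2,\varepsilon/2]$ and equals $-L$ outside $[-\varepsilon,\varepsilon]$. In both networks the penalized pressure satisfies

$$P_{\varepsilon/2}\le P^w\le\max\{P_\varepsilon,\ P-L\}+o(1).$$

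By the Remark in Appendix C, the two values of $P^w$ agree asymptotically. Since $P$ is tight, taking $L$ large proves the claim for $A$.

For the dynamics, apply the statement for $P^*$ to $\mathcal O-L\mathsf d$. It gives a pure sequence for $A$ with small defect, on which $\mathcal O$ is at least its value on the trajectory of $A^\lambda$, up to a small error. The same statement shows that pure states have few small fields. By the induction in the proof of Corollary 1, this sequence is close to the true trajectory of $A$. Repeating the argument with $-\mathcal O$ completes the proof. ∎
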